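\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\title{Hebbian learning in an averaged neural field: cell assemblies versus continuous attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def \R {\mathbb{R}}
\def \C {\mathbb{C}}
\def \HH {\mathbb{H}}
\def \cH {\mathcal{H}}
\def \cL {\mathcal{L}}
\def \My {\mathsf{M}_Y}
\def \Mz {\mathsf{M}_Z}
\def \tP {\tilde{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\maketitle

\paragraph{Abstract:}
We ask whether a continuum of self-sustained activity patterns can coexist with Hebbian learning of recurrent connections. The setting is the averaged Hopfield network of Galtier, Faugeras and Bressloff, with logistic firing rates, extended to a continuum of neurons and supplemented with fixed symmetric connections, threshold homeostasis and global inhibition. We call an equilibrium stable if the second variation of the energy is nonnegative, which linear stability implies at all learning rates. First, we prove that if the inputs and the fixed connections distinguish only finitely many classes of neurons and stimuli, for instance if they vanish, then every stable equilibrium consists of finitely many cell assemblies and the learned network has finitely many stationary states. This holds at every coupling strength, even with perfect homeostasis, and rules out continuous attractors of every dimension and topology in such networks. An approximate version holds for weak inputs, uniformly in the size of the network. Second, we show that a pre-wired, normally attracting closed manifold of patterns stays stable under weak Hebbian learning with homeostasis if and only if a multiple of its overlap kernel dominates the pointwise square of that kernel. We exhibit a cosine ring that fails this test when its neurons are identical and passes it when their tuning is suitably heterogeneous. Finally, at strong coupling, with no fixed connections and mean rates held at $1/n$, the energy minimizers of a finite network approximately divide the input space into $n$ equal columns.

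\section{Introduction}

Two pictures of recurrent circuits rest on the same learning rule. In the first, due to Hebb \cite{hebb}, neurons that are repeatedly active together bind into cell assemblies, discrete groups that can remain active once the stimulus has gone. In the second, the connections vary smoothly with a stimulus feature and the network sustains a whole manifold of activity bumps \cite{amari}. These continuous attractors are standard models of orientation tuning \cite{benyishai}, head direction \cite{zhang} and spatial working memory. They are fragile, since small irregularities in the weights break the manifold into isolated states \cite{zhang}. Two mechanisms are commonly invoked in reply. Hebbian learning from evenly sampled stimuli can write the required weights \cite{stringer}, and homeostasis can compensate for the irregularities that remain \cite{renart}. This leaves open whether the manifold survives when the activity that drives the plasticity is generated by the network itself.

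A model in which the question can be posed was introduced in \cite{gfb}. Building on \cite{dong}, its authors averaged a learning Hopfield network over a family of inputs, found an energy function, and gave a sufficient condition for stability at weak coupling. Their simulations produced nearly convolutional weights on the input space. They proposed this process as the developmental origin of neural fields, and listed the absence of inhibition and of covariance learning among its limitations. Later work has given contraction conditions for coupled neural and synaptic dynamics \cite{centorrino}, analyzed fields with fixed Hebbian kernels \cite{centonze}, and shown in spiking models that discrete assemblies can reinforce themselves \cite{ocker,fauth}. Closest to our question is \cite{emina}, where the stability of learned recurrent weights in a related model is explored numerically, and learning a spatial code is found to require an input that dominates the recurrent signal.

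In this paper, we answer the question for the averaged model with logistic firing rates, to which we add fixed symmetric connections, homeostatic thresholds and global inhibition. Stability is understood as nonnegativity of the second variation of the energy, a necessary condition for linear stability. Our main result, theorem \ref{thm:main}, says that learning cannot supply a continuum by itself. If the inputs and the fixed connections distinguish only finitely many classes, then every stable equilibrium is made of finitely many assemblies. No symmetry, smoothness or smallness is assumed. Theorem \ref{thm:weak} gives an approximate version for networks of any size with nearly constant inputs and weak fixed connections. We then allow arbitrary fixed symmetric connections and obtain in theorem \ref{thm:criterion} a necessary and sufficient condition for a normally attracting closed manifold of patterns to withstand weak Hebbian learning. The condition can be met, so the hypothesis on the fixed connections in theorem \ref{thm:main} cannot be removed. Last, theorem \ref{thm:columns} shows how, at strong coupling and fixed mean rates, the inputs arrange the assemblies of an energy minimizer into columns.

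A related finiteness question occurs for random graphs. Without inputs or fixed connections, our energy is, up to sign, a bipartite free energy of the kind studied in \cite{cd}, with a four-cycle term. Entropy maximizers are known to be step functions for edge and star constraints \cite{krrs}, and recent results treat other constraints under regularity conditions \cite{alvarado} and an upper tail problem \cite{lim}. Those results concern optimizers. A learning network may stop at any stable equilibrium, so we can use only the sign of the second variation, and perfect feedback imposes a constraint on every row and column. From \cite{krrs} we borrow the idea that vertex types are zeros of an analytic map. We also use two ideas from kernel theory: a reproducing kernel Hilbert space can be an algebra \cite{das}, and a random function typically lies outside the space of its own covariance kernel unless that space has finite dimension \cite{driscoll}.

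The paper is organized as follows. Section \ref{part:model} sets up the model and section \ref{part:stability} treats stability. Section \ref{part:geometry} describes the stable equilibria, illustrates the results on the ring and relates them to cortical columns. Section \ref{part:discussion} discusses their scope. The proofs are collected in the appendix.

\section{Model}
\label{part:model}

\subsection{Neurons, episodes and kernels}

Neurons are labeled by $y\in Y$ and stimulus episodes by $z\in Z$, where $Y$ and $Z$ are compact metric spaces with probability measures $dy$ and $dz$. Finite sets with the uniform measure give a finite network. We write $V(y,z)$ for the potential of neuron $y$ in episode $z$ and $I(y,z)$ for its input. Its firing rate, measured from a reference level $b\in[0,1)$, is $U=s(V)$, where
\begin{equation}
s(v)=\frac{1}{1+e^{-v}}-b .
\end{equation}
Thus $|s|\le 1$ and $0<s'\le 1/4$. We put $S'=s'(V)$. The row $u_y=U(y,\cdot)$ is the \emph{tuning curve} of neuron $y$, and the column $u^z=U(\cdot,z)$ is the \emph{pattern} of episode $z$.

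Kernels are identified with integral operators. Juxtaposition of kernels denotes composition, so that $UU^T(y,y')=\int U(y,z)U(y',z)\,dz$, whereas division by $S'$ is pointwise. Norms and inner products are those of $L^2$, and null sets are ignored. A function of $y$ alone or of $z$ alone is also viewed as a kernel. The averages $\My$ over $y$ and $\Mz$ over $z$ are then commuting orthogonal projections of $L^2(Y\times Z)$. A \emph{block kernel} is one that is constant on the products of the classes of two finite measurable partitions.

\subsection{Hebbian learning with homeostasis and inhibition}

The connectivity is the sum of a fixed symmetric kernel $J$ and a plastic kernel $W$. Both $I$ and $J$ are bounded. Each neuron has an adaptive threshold $\theta(y)$, and all neurons receive the same inhibition $h(z)$. The averaged dynamics is
\begin{equation}
\Sigma:\quad\left\{
\begin{array}{lcl}
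\partial_t V&=&-V+(J+W)U+I-\theta-h\\
\partial_t W&=&\epsilon\,(UU^T-\mu W)\\
\partial_t \theta&=&\kappa_1(\Mz U-a)-\nu_1\theta\\
\partial_t h&=&\kappa_2(\My U-a)-\nu_2 h .
\end{array}\right.
\end{equation}
Here $\epsilon,\mu>0$, the target rate $a$ lies in $(-b,1-b)$, and $\kappa_i,\nu_i\ge0$ are not both zero. We call $\beta=1/\mu$ the coupling strength and $\gamma_i=\kappa_i/\nu_i\in[0,\infty]$ the gains of the two feedback loops. A loop is absent if its gain is $0$ and perfect if its gain is $\infty$.

For finite $Y$ and $Z$ with $J=0$, $b=0$ and no feedback, $\Sigma$ is the averaged system of \cite{gfb} after a change of units. Taking $b>0$ and $a=0$ gives a covariance rule with a fixed reference rate. In \cite{gfb} the averaging is justified at weak coupling. We adopt the averaged system as the model at all couplings.

An \emph{equilibrium} is a bounded stationary solution. It has $W=\beta UU^T$ and
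\begin{equation}
\begin{gathered}
V=JU+\beta UU^TU+I-\theta-h,\\
\kappa_1(\Mz U-a)=\nu_1\theta,\qquad \kappa_2(\My U-a)=\nu_2h .
\end{gathered}
\label{eq:equilibrium}
\end{equation}
If $I$ does not depend on $z$, all the patterns are stationary states of one autonomous network, which is then learning from its own persistent activity.

\section{Stability}
\label{part:stability}

\subsection{Energy function}

Let $\Psi(u)=(u+b)\log(u+b)+(1-u-b)\log(1-u-b)$, so that $\Psi'=s^{-1}$. The equilibria are the critical points of
\begin{multline}
E(U)=\iint\Psi(U)-\langle I,U\rangle-\frac12\langle U,JU\rangle-\frac\beta4\|UU^T\|^2\\
+\frac{\gamma_1}2\|\Mz U-a\|^2+\frac{\gamma_2}2\|\My U-a\|^2 ,
\end{multline}
where a term with infinite gain is read as a constraint. To treat all cases together, put $(\bar\gamma_i,\chi_i)=(\gamma_i,0)$ if $\gamma_i<\infty$ and $(\bar\gamma_i,\chi_i)=(0,1)$ otherwise. The perturbations that respect the constraints form the range of $\Pi=(1-\chi_1\Mz)(1-\chi_2\My)$. The second variation of $E$ is $Q(P)=\langle P,\cL P\rangle$, with the bounded self-adjoint operator
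\begin{equation}
\cL P=\frac{P}{S'}-JP-\beta\big(PU^TU+UP^TU+UU^TP\big)+\bar\gamma_1\Mz P+\bar\gamma_2\My P .
\label{eq:hessian}
\end{equation}
We call an equilibrium \emph{stable} if $Q\ge0$ on the range of $\Pi$. Neutral directions are allowed, as they must be for a continuous attractor.

\subsection{Linear stability}

Because of the feedback loops, $\Sigma$ is in general not a gradient system. Nevertheless, no choice of time scales can make up for a negative direction of $Q$.

\begin{thm}
\label{thm:linear}
If an equilibrium is not stable, then the linearization of $\Sigma$ in $L^2$ has a positive real number in its spectrum. Conversely, if it is stable, $\nu_1,\nu_2>0$ and $\kappa_1/\nu_1^2+\kappa_2/\nu_2^2<4$, then the linearization has no spectrum with positive real part.
\end{thm}
\begin{proof}
See appendix \ref{app:linear}.
\end{proof}

\noindent For finite gains and fast enough feedback, the two notions of stability therefore coincide.

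\section{Geometrical structure of stable equilibria}
\label{part:geometry}

\subsection{Stability forces finitely many assemblies}

The \emph{learned network} of an equilibrium is obtained by freezing $W$ and $\theta$. Its stationary states under the input $I(\cdot,z)$ are the pairs $(v,h)\in L^\infty(Y)\times\R$ such that
\begin{equation}
v=(J+W)s(v)+I(\cdot,z)-\theta-h,\qquad \kappa_2\Big(\int s(v)\,dy-a\Big)=\nu_2h .
\label{eq:frozen}
\end{equation}

\begin{thm}
\label{thm:main}
Let $I$ and $J$ be block kernels, for instance constants. For every $\beta>0$ and all $\gamma_1,\gamma_2\in[0,\infty]$, each stable equilibrium of $\Sigma$ has the following properties.
\begin{enumerate}
\item The kernels $U$ and $W$ are block kernels. The neurons thus fall into finitely many assemblies, within which they have the same tuning curve and the same connections.
\item Under each of the inputs $I(\cdot,z)$, the learned network has only finitely many stationary states.
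\end{enumerate}
\end{thm}
\begin{proof}
See appendix \ref{app:main}.
\end{proof}

The mechanism can be described informally. On a continuous attractor, patterns can slide along the manifold at no cost. Hebbian learning rewards any sliding that changes the correlations of the rates, whereas homeostasis sees only their means. Stability requires the means to control the correlations. The term $UU^TU$ is symmetric between neurons and episodes, so a similar condition holds when tuning curves slide, and a third when both slide at once. In the proof, these conditions turn a Hilbert space of mixtures of patterns into an algebra that contains every single pattern, with bounded norm. Such a space has finite dimension and consists of step functions.

\subsection{Finite networks and weak inputs}

Every kernel of a finite network is a block kernel, so a useful statement must be uniform in the size of the network. Let $d_k(U)$ be the $L^2$ distance from $U$ to the block kernels with at most $k$ classes of neurons and $k$ classes of episodes.

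\begin{thm}
\label{thm:weak}
Fix $\beta,\gamma_1,\gamma_2,a,b$, a constant $I_0$, and any sequence of positive numbers $\delta_k$. There exist $\eta>0$ and $k_0$, independent of $Y$ and $Z$, such that whenever $\|J\|_\infty+\|I-I_0\|_\infty\le\eta$, every stable equilibrium satisfies $d_k(U)\le\delta_k$ for some $k\le k_0$.
\end{thm}
\begin{proof}
See appendix \ref{app:weak}.
\end{proof}

\noindent The sequence $\delta_k$ may decay arbitrarily fast. For example, let $U_*$ be a family of smooth bumps on a manifold and take $\delta_k=d_k(U_*)/2$. Under weak inputs and weak fixed connections, all stable equilibria then stay at distance at least $\delta_{k_0}$ from $U_*$.

\subsection{Pre-wired attractors}
\label{part:prewired}

We now let the fixed connections carry a geometry. Let $Z$ be a closed connected manifold with a smooth positive density. Consider a network with bounded symmetric connectivity $W_0$ and bias $I=I(y)$. By a \emph{continuous attractor} we mean here a smooth immersion $z\mapsto u^z\in L^\infty(Y)$ with $u^z=s(W_0u^z+I)$ that is normally attracting. That is, the operator
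$$A_z=1/S'(\cdot,z)-W_0,$$
which annihilates the tangent space at $u^z$, is bounded below on its orthogonal complement by a constant $c_*>0$ independent of $z$.

Make part of the connectivity plastic by setting $J=W_0-\beta UU^T$. Let the target of each neuron be its own mean rate, $a=\Mz U$, and take $\gamma_1\in(0,\infty]$. We take $\gamma_2=0$, since a finite inhibitory gain has the same effect on \eqref{eq:equilibrium} and \eqref{eq:hessian} as constants added to $J$ and $I$. Then $U$ is an equilibrium with $\theta=h=0$ for every $\beta$. Define the overlap kernel $C(z,z')=\langle u^z,u^{z'}\rangle$.

\begin{thm}
\label{thm:criterion}
For such a continuous attractor the following are equivalent.
\begin{enumerate}
\item The equilibrium is stable for some $\beta>0$.
\item It is stable for all sufficiently small $\beta>0$.
\item There is $K>0$ such that, for all smooth $f$ on $Z$ with zero mean,
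\begin{equation}
\iint C(z,z')^2f(z)f(z')\,dz\,dz'\le K^2\iint C(z,z')f(z)f(z')\,dz\,dz' .
\label{eq:criterion}
\end{equation}
\end{enumerate}
In that case it is stable whenever $\beta\le\min\{c_*/(K+2)^2,\ \gamma_1/K^2\}$.
\end{thm}
\begin{proof}
See appendix \ref{app:criterion}.
\end{proof}

\noindent If $Z$ is a flat torus with uniform measure and $C(z,z')=\sum_m c_me^{im\cdot(z-z')}$, then \eqref{eq:criterion} reads
\begin{equation}
(c*c)_m\le K^2c_m\qquad\text{for all }m\ne0 .
\label{eq:subconvolutive}
\end{equation}
This is the subconvolutivity condition of harmonic analysis (see \cite{das}). Summable power laws satisfy it, and Gaussian spectra do not.

\subsection{Examples on the ring}

In both examples $Z=\R/2\pi\mathbb{Z}$, with the uniform measure.

\subsubsection{A learned ring}

The first example shows that the continua excluded by theorem \ref{thm:main} do exist as equilibria, and that theorem \ref{thm:weak} needs its smallness assumption on the input.

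\begin{prop}
\label{prop:learned}
Let $Y=Z$, $J=0$, $b=0$, $\gamma_1=\gamma_2=\infty$ and $I=\eta\cos(y-z)$, and fix $\beta$ large enough. For each $\eta\ge0$ there is an equilibrium $U=u_\eta(y-z)$, with $u_\eta$ continuous and $u_0$ not constant, which is stable for all large $\eta$ and unstable for all small $\eta$.
\end{prop}
\begin{proof}
See appendix \ref{app:rings}.
\end{proof}

\subsubsection{A pre-wired ring}

Let a neuron $y=(\varphi,r,\vartheta)$ have a uniformly distributed preferred angle $\varphi$ and, independently of it, a gain $r>0$ and a threshold $\vartheta$. Put $I=-\vartheta$ and
\begin{equation}
W_0(y,y')=g\,rr'\cos(\varphi-\varphi'),\qquad U(y,z)=s\big(r\cos(\varphi-z)-\vartheta\big),
\label{eq:ring}
\end{equation}
where $1/g=\int r^2\sin^2\varphi\;s'(r\cos\varphi-\vartheta)\,dy$.

\begin{prop}
\label{prop:wired}
If the law of $(r,\vartheta)$ is supported in a small enough neighborhood of $(\pi/\sinh 1,0)$, then \eqref{eq:ring} is a continuous attractor. If this law is a point mass, then \eqref{eq:subconvolutive} fails, so the ring is unstable for every $\beta>0$, even with perfect homeostasis. There is also a law supported in this neighborhood for which \eqref{eq:subconvolutive} holds.
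\end{prop}
\begin{proof}
See appendix \ref{app:rings}.
\end{proof}

\subsection{Links with cortical columns}

When the recurrent connections dominate, the geometry of the inputs still decides which neurons are grouped together. Call a \emph{tiling} a kernel $\sum_{j=1}^n 1_{Y_j\times Z_j}$, where $(Y_j)$ and $(Z_j)$ are partitions into sets of measure $1/n$.

\begin{thm}
\label{thm:columns}
Let $J=0$, $b=0$, $\gamma_1=\gamma_2=\infty$, $\beta\ge2$ and $a=1/n$ for an integer $n\ge2$. Let $Y$ and $Z$ be finite and uniform, with sizes divisible by $n$. Every minimizer $U$ of $E$ is a stable equilibrium, and there is a tiling $U_0$ such that
$$\|U-U_0\|_{L^1}\le \frac K\beta,\qquad \langle I,U_0\rangle\ge\max_{\text{tilings }U_*}\langle I,U_*\rangle-\frac{K\log\beta}{\beta},$$
where $K$ depends only on $n$ and $\|I\|_\infty$.
\end{thm}
\begin{proof}
See appendix \ref{app:columns}.
\end{proof}

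For instance, let $Y=Z$ consist of equally spaced angles and let $I=\cos(y-z)$. The contribution of $Y_j\times Z_j$ is at most $|\int_{Y_j}e^{iy}dy|\,|\int_{Z_j}e^{iz}dz|$, and each factor is largest exactly on sets of consecutive angles. The optimal tilings are therefore the divisions of the ring into $n$ equal arcs. A rotation invariant input thus yields orientation columns whose width is set by the mean firing rate. Columnar structure caused by the learning of feedforward connections goes back to \cite{takeuchi}. Here it comes from the recurrent weights alone, without the planar embedding used in \cite{gfb}.

\section{Discussion}
\label{part:discussion}

We have shown that, in the averaged model, a stable continuum of patterns must be supported either by the inputs or by the fixed connections. This qualifies the proposal of \cite{gfb} that Hebbian learning gives rise to neural fields. A strong input can hold a convolutional connectivity in place. If the input is withdrawn while plasticity continues, and the fixed connections have no geometry of their own, the only stable equilibria are finite collections of assemblies. In this sense Hebb's assemblies are a consequence of his rule.

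For pre-wired attractors, condition \eqref{eq:criterion} involves only the overlaps between patterns. Proposition \ref{prop:wired} shows that it can favor diverse tuning curves over identical ones, because diversity lets the mean rates register fine displacements of the patterns that homeostasis would otherwise miss.

Several restrictions remain. The proof of theorem \ref{thm:main} uses the logistic form of $s$. Our homeostasis shifts thresholds, and the multiplicative synaptic scaling of \cite{renart} is not covered. The results concern equilibria of the averaged system, so they say nothing about travelling bumps or about how long an unstable attractor may last. Finally, the constants in theorem \ref{thm:weak} come from compactness and are not explicit.

\section{Appendix}

\subsection{Proof of theorem \ref{thm:linear}}
\label{app:linear}

Let $HP=(PU^T+UP^T)U$. This operator is self-adjoint, and
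\begin{equation}
\langle P,HP\rangle=\tfrac12\|PU^T+UP^T\|^2\ge0 .
\label{eq:H}
\end{equation}
Write the perturbation of $V$ as $P/S'$. For $\operatorname{Re}\lambda>0$ we can eliminate the perturbations of $W$, $\theta$ and $h$ from the resolvent equation. Hence $\lambda$ is in the spectrum if and only if
$$\cL_\lambda=\frac{1+\lambda}{S'}-(J+\beta UU^T)-\frac{\epsilon}{\lambda+\epsilon\mu}H+\frac{\kappa_1}{\lambda+\nu_1}\Mz+\frac{\kappa_2}{\lambda+\nu_2}\My$$
is not invertible. For real $\lambda>0$ this operator is self-adjoint and norm continuous in $\lambda$, and it is positive definite for large $\lambda$. If $P=\Pi P$ and $Q(P)<0$, then $\langle P,\cL_\lambda P\rangle\to Q(P)<0$ as $\lambda\downarrow0$. The bottom of the spectrum of $\cL_\lambda$ therefore equals zero for some $\lambda>0$.

For the converse, put $c=4-\kappa_1/\nu_1^2-\kappa_2/\nu_2^2>0$ and $f(\lambda)=\langle P,\cL_\lambda P\rangle$ for a complex unit vector $P$. Since $1/S'\ge4$ and $H\ge0$, we have $|\operatorname{Im}f(\lambda)|\ge c\,|\operatorname{Im}\lambda|$ when $\operatorname{Re}\lambda>0$, and $f(\lambda)\ge f(0)+c\lambda\ge c\lambda$ for real $\lambda>0$. The numerical range of $\cL_\lambda$ is thus bounded away from zero, so $\cL_\lambda$ is invertible. \qed

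\subsection{Proof of theorem \ref{thm:main}}
\label{app:main}

We use two published results.

\begin{itemize}
\item[(A)] A subset of a closed cube in $\R^d$ that is defined by a first-order formula, built from polynomials and from the restrictions to the cube of functions analytic near it, is a finite union of connected analytic submanifolds. This is cell decomposition in the o-minimal structure $\R_{\rm an}$; see \cite{vdd}.
\item[(B)] If $d\ge1$ and $w_1,\dots,w_d\in\C[[t]]$ have no constant term and are linearly independent over $\mathbb Q$, then $\C(w_1,\dots,w_d,e^{w_1},\dots,e^{w_d})$ has transcendence degree at least $d+1$ over $\C$ \cite{ax}.
\end{itemize}

The first gives a variant of the analytic Morse--Sard theorem of \cite{soucek}.

\begin{lem}
\label{lem:sard}
Let $F$ and $g$ be real-analytic maps from a Hilbert space to Hilbert spaces. Let $\mathcal K$ be a compact set of zeros of $F$ at which $dF$ is Fredholm. Then $g$ takes finitely many values on the set of $t\in\mathcal K$ such that $\ker dF(t)\subset\ker dg(t)$.
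\end{lem}
\begin{proof}
It suffices to work near one $t_0\in\mathcal K$. Let $\pi$ be the orthogonal projection on the range of $dF(t_0)$. By the analytic implicit function theorem applied to $\pi F$, the zeros of $F$ near $t_0$ lie in $\Gamma([-1,1]^d)$, for some map $\Gamma$ analytic near this cube. Consider the set of $x$ in the cube such that $F(\Gamma(x))=0$ and
$$\forall e\in\R^d:\quad d(F\circ\Gamma)(x)e=0\ \Longrightarrow\ d(g\circ\Gamma)(x)e=0 .$$
Its image contains all the points near $t_0$ that concern us. The conditions can be written with $\|F\circ\Gamma\|^2$ and the Gram matrices of the two differentials, so (A) applies. On each of the resulting submanifolds $F\circ\Gamma$ vanishes. Every tangent vector is therefore annihilated by $d(F\circ\Gamma)$, hence by $d(g\circ\Gamma)$, and $g\circ\Gamma$ is constant there.
\end{proof}

\paragraph{Step 1: neutral fields.}
Choose finite partitions of $Y$ and $Z$ for which both $I$ and $J$ are block kernels. In steps 1 to 3 we fix one class $Y^\circ$ and one class $Z^\circ$. Let $J^\circ$ be the common row $J(y,\cdot)$ for $y\in Y^\circ$, and $I^\circ$ the value of $I$ on $Y^\circ\times Z^\circ$.

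Put $\HH=L^2(Z)\times\R$ and $\tilde\HH=L^2(Y)\times\R$. By \eqref{eq:equilibrium}, the points $t_y=(u_y,\theta(y))\in\HH$ for $y\in Y^\circ$, and $t^z=(u^z,h(z))\in\tilde\HH$ for $z\in Z^\circ$, are zeros of
\begin{align*}
F(u,\vartheta)&=\Big(u-s(\beta U^TUu+\zeta-\vartheta),\ \kappa_1\big(\textstyle\int u-a\big)-\nu_1\vartheta\Big),\\
\tilde F(\tilde u,\varrho)&=\Big(\tilde u-s\big((J+\beta UU^T)\tilde u+\tilde\zeta-\varrho\big),\ \kappa_2\big(\textstyle\int\tilde u-a\big)-\nu_2\varrho\Big),
\end{align*}
respectively. Here $U$ is held fixed, $\zeta=(JU+I-h)(y,\cdot)$ does not depend on $y\in Y^\circ$, and $\tilde\zeta=I(\cdot,z)-\theta$ does not depend on $z\in Z^\circ$.

An operator with bounded kernel is compact on $L^2$ and bounded from $L^2$ to $L^\infty$. The functions $s(v)$ and $\log(1+e^v)$ are holomorphic in a strip, so they act analytically on $L^\infty$. It follows that $F$ and $\tilde F$ are analytic, that their differentials are compact perturbations of the identity, and that their zeros with last coordinate in a given compact interval form compact sets. Lemma \ref{lem:sard} thus applies to both.

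A \emph{row field} is a bounded measurable choice of $\xi_y=(\phi_y,\tau(y))\in\ker dF(t_y)$ for $y\in Y^\circ$. A \emph{column field} is such a choice of $\tilde\xi_z=(\psi_z,\sigma(z))\in\ker d\tilde F(t^z)$ for $z\in Z^\circ$. Extend both by zero, and put $P(y,z)=\phi_y(z)$ and $\tP(y,z)=\psi_z(y)$. Then
\begin{align}
P/S'&=\beta PU^TU-\tau, & \kappa_1\Mz P&=\nu_1\tau, \label{eq:row}\\
\tP/S'&=(J+\beta UU^T)\tP-\sigma, & \kappa_2\My\tP&=\nu_2\sigma . \label{eq:col}
\end{align}
The induced changes of the first and second moments are
\begin{align*}
p&=\My P=\int\phi_y\,dy, & \Delta&=P^TU+U^TP=\int(\phi_y\otimes u_y+u_y\otimes\phi_y)\,dy,\\
q&=\Mz\tP=\int\psi_z\,dz, & \tilde\Delta&=\tP U^T+U\tP^T=\int(\psi_z\otimes u^z+u^z\otimes\psi_z)\,dz .
\end{align*}

\paragraph{Step 2: three inequalities.}

\begin{lem}
\label{lem:three}
At a stable equilibrium there is $K$ such that all row and column fields satisfy
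\begin{gather}
\|\Delta\|\le K\|p\|,\qquad \|\tilde\Delta\|\le K\|q\|, \label{eq:two}\\
\big|\langle P,\tP/S'\rangle+\beta\langle U,PU^T\tP\rangle\big|\le K\|p\|\,\|q\| . \label{eq:mixed}
\end{gather}
The bound on $\tilde\Delta$ holds for every solution of \eqref{eq:col}, with no block assumption on $I$ or $J$.
\end{lem}
\begin{proof}
The second equation of \eqref{eq:row} gives $\tau=\bar\gamma_1\Mz P+\chi_1\tau$ and $\chi_1\Mz P=0$. Likewise $\sigma=\bar\gamma_2\My\tP+\chi_2\sigma$ and $\chi_2\My\tP=0$. Substitution in \eqref{eq:hessian} yields
\begin{align*}
\cL P&=-\beta U\Delta-JP+\bar\gamma_2p-\chi_1\tau, & \Pi P&=P-\chi_2p,\\
\cL\tP&=-\beta\tilde\Delta U+\bar\gamma_1q-\chi_2\sigma, & \Pi\tP&=\tP-\chi_1q .
\end{align*}
The kernel $\chi_1\tau$ is orthogonal to $P$, to $p$ and to the range of $\Pi$, because $\Mz$ annihilates all of them when $\chi_1=1$. Similarly $\chi_2\sigma$ is orthogonal to $\tP$ and $q$. Using $\langle\tP,\tilde\Delta U\rangle=\frac12\|\tilde\Delta\|^2$, $\chi_1\bar\gamma_1=0$ and $\|U\|\le1$, we find
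\begin{align*}
0\le Q(\Pi\tP)&=-\frac\beta2\|\tilde\Delta\|^2+\bar\gamma_1\|q\|^2+2\chi_1\beta\langle q,\tilde\Delta U\rangle+\chi_1Q(q)\\
&\le-\frac\beta4\|\tilde\Delta\|^2+(\bar\gamma_1+4\beta+\|\cL\|)\,\|q\|^2 .
\end{align*}
Thus $\|\tilde\Delta\|=O(\|q\|)$ and $Q(\Pi\tP)=O(\|q\|^2)$.

Since $P$ is supported in $Y^\circ\times Z$, we have $JP=J^\circ\otimes p$, with $J^\circ$ constant on $Y^\circ$. Hence $\|JP\|=O(\|p\|)$ and $\langle P,JP\rangle=O(\|p\|^2)$. The same computation now gives $\|\Delta\|=O(\|p\|)$ and $Q(\Pi P)=O(\|p\|^2)$. This proves \eqref{eq:two}.

The Cauchy--Schwarz inequality for the nonnegative form $Q$ on the range of $\Pi$ gives $\langle\Pi\tP,\cL\Pi P\rangle=O(\|p\|\|q\|)$. Write $\simeq$ for equality up to terms of this order. By \eqref{eq:two},
\begin{align*}
\langle\Pi\tP,\cL\Pi P\rangle
&=\langle\Pi\tP,\cL P\rangle-\chi_2\langle\cL\tP,p\rangle+\chi_1\chi_2\langle q,\cL p\rangle\\
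&\simeq-\langle\tP,\beta U\Delta+JP\rangle+\langle\bar\gamma_2\My\tP+\chi_2\sigma,p\rangle\\
&=-\beta\langle\tP,UP^TU\rangle-\langle(J+\beta UU^T)\tP-\sigma,P\rangle .
\end{align*}
Equation \eqref{eq:col} and the identity $\langle\tP,UP^TU\rangle=\langle U,PU^T\tP\rangle$ give \eqref{eq:mixed}.
\end{proof}

\paragraph{Step 3: integration.}
For $t=(u,\vartheta)$ and $\tilde t=(\tilde u,\varrho)$ define
$$\mathcal V(t,\tilde t)=\langle\beta Uu+J^\circ,\tilde u\rangle+I^\circ-\vartheta-\varrho,\qquad \ell=\log(1+e^{\mathcal V}).$$
On $Y^\circ\times Z^\circ$ we have $\mathcal V(t_y,t^z)=V(y,z)$. At this point, by \eqref{eq:row} and \eqref{eq:col}, the derivatives of $\mathcal V$ in the directions $\xi_y$ and $\tilde\xi_z$ are $(P/S')(y,z)$ and $(\tP/S')(y,z)$, and the mixed derivative is $\beta(PU^T\tP)(y,z)$. The first two derivatives of $\log(1+e^v)$ are $s+b$ and $s'$. Hence
$$\iint_{Y^\circ\times Z^\circ}\partial_{\xi_y}\partial_{\tilde\xi_z}\ell(t_y,t^z)=\langle P,\tP/S'\rangle+\beta\langle U,PU^T\tP\rangle+b\beta\langle Up,q\rangle_{L^2(Y)} ,$$
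which is $O(\|p\|\|q\|)$ by \eqref{eq:mixed}. This bilinear form therefore equals $\langle p,Bq\rangle$ for a bounded operator $B:L^2(Y)\to L^2(Z)$. In the same way \eqref{eq:two} gives $\Delta=\mathcal Tp$ for a bounded operator $\mathcal T:L^2(Z)\to L^2(Z\times Z)$. Put
$$g_1(t)=u\otimes u-\mathcal Tu,\qquad G(t,\tilde t)=\ell(t,\tilde t)-\langle u,B\tilde u\rangle .$$
A field multiplied by the indicator of a measurable set is again a field. The two integral identities therefore hold pointwise:
\begin{equation}
dg_1(t_y)\xi_y=0\ \text{ for a.e. }y,\qquad \partial_{\xi_y}\partial_{\tilde\xi_z}G(t_y,t^z)=0\ \text{ for a.e. }(y,z).
\label{eq:pointwise}
\end{equation}

Let $\xi^m_y$, $m\ge1$, be the orthogonal projections on $\ker dF(t_y)$ of an orthonormal basis of $\HH$. They span this finite-dimensional kernel. They are measurable in $y$, because the projection is the strong limit of $(1+n\,dF(t_y)^*dF(t_y))^{-1}$. Define $\tilde\xi^m_z$ likewise. Then \eqref{eq:pointwise} holds for all these fields outside a single null set.

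Consider the map with values in $L^2(\mathbb N\times Z^\circ)$ given by
$$g_2(t)=\big[(m,z)\mapsto2^{-m}\partial_{\tilde\xi^m_z}G(t,t^z)\big].$$
It is analytic, since it is built by sums, products and $s$ from bounded affine maps into $L^\infty$. By \eqref{eq:pointwise} and Fubini's theorem, the differential of $(g_1,g_2)$ vanishes on $\ker dF(t_y)$ for almost every $y$. Lemma \ref{lem:sard} gives a finite partition $(Y_i)$ of $Y^\circ$ on whose classes $g_1(t_y)$ and $g_2(t_y)$ are constant. Choose a point in each class, and let $\bar y$ be the point chosen in the class of $y$. The analytic map
$$g_3(\tilde t)=\big[y\mapsto G(t_y,\tilde t)-G(t_{\bar y},\tilde t)\big]\in L^2(Y^\circ)$$
has a differential that vanishes on $\ker d\tilde F(t^z)$ for almost every $z$, because $g_2(t_y)=g_2(t_{\bar y})$. By lemma \ref{lem:sard} again, $g_3(t^z)$ is constant on the classes of a finite partition $(Z_j)$ of $Z^\circ$. We have obtained
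\begin{align}
u_y\otimes u_y&=\mathcal Tu_y+R_i &&\text{on }Y_i, \label{eq:square}\\
\log\big(1+e^{V(y,z)}\big)&=f(y)+\langle u_y,Bu^z\rangle+\tilde f(z) &&\text{on }Y_i\times Z_j, \label{eq:log}
\end{align}
where $R_i\in L^2(Z\times Z)$, and the bounded functions $f$ and $\tilde f$ depend on $(i,j)$.

Do this for every pair $(Y^\circ,Z^\circ)$ and pass to common refinements. We get finite partitions $(Y_i)$ of $Y$ and $(Z_j)$ of $Z$, into sets of positive measure, on which \eqref{eq:square} and \eqref{eq:log} hold with operators $\mathcal T$ and $B$ that may depend on the indices.

\paragraph{Step 4: an algebra of finite dimension.}
Fix $i$. Define $A:\HH\to L^\infty(Y_i)$ by $A(\phi,c)(y)=\langle u_y,\phi\rangle+c$. Let $\cH$ be its range, with the Hilbert norm of $\HH/\ker A$. By \eqref{eq:square},
$$\langle u_y,\phi_1\rangle\langle u_y,\phi_2\rangle=\langle u_y,\mathcal T^*(\phi_1\otimes\phi_2)\rangle+\langle R_i,\phi_1\otimes\phi_2\rangle .$$
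So $\cH$ is closed under pointwise products, and the product is bounded. Up to an equivalent norm, $\cH$ is a commutative unital Banach algebra. Its inclusion in $L^\infty(Y_i)$ is continuous, so its exponential is the pointwise one.

Fix $j$, and for $z\in Z_j$ put $e_z=\exp\big(-A(Bu^z,\tilde f(z))\big)$. This is a bounded measurable family of invertible elements of $\cH$. The logistic function satisfies $1-b-s(v)=(1+e^v)^{-1}$, so \eqref{eq:log} becomes
\begin{equation}
1-b-u^z=e^{-f}e_z\quad\text{on }Y_i,\ \text{for a.e. }z\in Z_j .
\label{eq:exp}
\end{equation}
Since $\cH$ is separable and its invertible elements form an open set, there is a set of $z$ of positive measure on which $e_z$ stays in one closed ball of invertible elements. The average $\bar e$ of $e_z$ over this set is invertible. The average of the left side of \eqref{eq:exp} over the same set lies in $\cH$, by the definition of $A$. Hence $e^{-f}\bar e\in\cH$, and so $e^{-f}\in\cH$.

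Returning to \eqref{eq:exp} for each $j$, we see that $z\mapsto u^z|_{Y_i}$ is a bounded measurable map from $Z$ into $\cH$. Consequently
$$A(\phi,c)=c+\int\phi(z)\,u^z|_{Y_i}\,dz$$
is a Hilbert--Schmidt operator from $\HH$ to $\cH$. It is also onto, so $\cH$ has finite dimension. Each element of a finite-dimensional algebra of functions satisfies a polynomial equation, and so takes finitely many values. The level sets of a basis of $\cH$ thus cut $Y_i$ into finitely many sets on which almost all patterns are constant. As $i$ varies, we obtain assemblies of measures $m_1,\dots,m_k>0$, on each of which $u_y$ is constant. In particular $W$ is a block kernel, and by \eqref{eq:equilibrium} $\theta$ is constant on each assembly.

\paragraph{Step 5: finitely many states.}
Every solution $v$ of \eqref{eq:frozen} is now constant on the assemblies. Its values satisfy a system of the form
$$v_i+h=\sum_{j=1}^kW_{ij}s(v_j)+c_i,\qquad \kappa_2\Big(\sum_{i=1}^km_is(v_i)-a\Big)=\nu_2h ,$$
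with real coefficients $W_{ij}$ and $c_i$. The first equations bound $v_i+h$, and the last then bounds $h$. If there were infinitely many solutions, (A) would give a nonconstant analytic arc of them. Along this arc $v$ is not constant, since it determines $h$.

Let $w_1,\dots,w_d$, with $d\ge1$, be a basis of the additive group generated by the functions $v_i-v_i(0)$. Write $v=v(0)+Nw$ with an integer matrix $N$. The field $\mathbb F=\C(e^{w_1},\dots,e^{w_d})$ contains every $s(v_i)$, and hence every $v_i+h$. So $\mathbb F(h)$ contains every $w_l$. By (B), the $e^{w_l}$ are algebraically independent and $h\notin\mathbb F$.

The fact that $h\notin\mathbb F$ has two consequences. First, $\nu_2=0$, and so $\sum_im_is(v_i)=a$. Second, $(1,\dots,1)=Nw_*$ for some $w_*\in\R^d$. Otherwise there would be a vector $x$ with $x^TN=0$ and $\sum_ix_i=1$, and $\sum_ix_i(v_i+h)=h+\text{const}$ would lie in $\mathbb F$. Now the relation $\sum_im_is(v_i(0)+(Nw)_i)=a$ is rational in the algebraically independent $e^{w_l}$, so it holds for all $w\in\R^d$. But its left side increases strictly in the direction $w_*$. This contradiction proves assertion 2.

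Almost every pattern is a stationary state under one of finitely many inputs. There are thus finitely many patterns, and $U$ is a block kernel. \qed

\subsection{Proof of theorem \ref{thm:weak}}
\label{app:weak}

The argument is a spectral form of graph limit compactness, in the spirit of \cite{szegedy}. If the theorem fails, there are stable equilibria $U_n$ on spaces $Y_n\times Z_n$ with $\|J_n\|_\infty+\|I_n-I_0\|_\infty\le1/n$ and $d_k(U_n)>\delta_k$ for all $k\le n$. We show that $d_k(U_n)\to0$ along a subsequence for some fixed $k$, which is a contradiction.

We first bound the feedback variables. We have $|V+\theta+h|\le L$ with $L=\beta+|I_0|+1$. If $\gamma_1<\infty$, then $|\theta|\le\gamma_1$. If $\gamma_1=\infty$, all tuning curves have the same mean, and monotonicity of $s$ gives $|\theta(y)-\theta(y')|\le2L$. The same alternatives hold for $h$. If one of the gains is infinite, then $V$ has bounded oscillation and $s(V)$ has mean $a$, so $V$ is bounded. When both are infinite we shift a constant from $h$ to $\theta$ so that $\int h=0$. In all cases $|\theta_n|,|h_n|\le R$, with $R$ independent of $n$.

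Take a singular value decomposition $U_n=\sum_m\lambda^n_m\,e^n_m\otimes f^n_m$, in decreasing order, so that $\lambda_m^n\le m^{-1/2}$. By Bessel's inequality, $x(y)=(\lambda^n_me^n_m(y))_m$ and $\tilde x(z)=(\lambda^n_mf^n_m(z))_m$ lie in the unit ball of $\ell^2$. Moreover $U_nU_n^TU_n=\sum_m\lambda^n_mx_m(y)\tilde x_m(z)$. Let $X$ be the product of this ball, with its weak topology, and $[-R,R]$. It is a compact metrizable space. Let $\rho_n$ and $\tilde\rho_n$ be the laws on $X$ of $(x(y),\theta_n(y))$ and $(\tilde x(z),h_n(z))$.

Along a subsequence, $\rho_n\to\rho$ and $\tilde\rho_n\to\tilde\rho$ weakly, and $\lambda_m^n\to\lambda_m$ uniformly in $m$. The function
$$V_\infty\big((x,\vartheta),(\tilde x,\varrho)\big)=\beta\sum_m\lambda_mx_m\tilde x_m+I_0-\vartheta-\varrho$$
is continuous on $X\times X$, and its pullback to $Y_n\times Z_n$ differs from $V_n$ by $o(1)$ uniformly.

Put $U_\infty=s(V_\infty)$, and use the last coordinates as $\theta$ and $h$. The squared norms of the residuals of \eqref{eq:equilibrium}, with $J=0$ and $I=I_0$, are finite sums of integrals of continuous functions against products of the two measures. They tend to zero for $(\rho_n,\tilde\rho_n)$, so they vanish for $(\rho,\tilde\rho)$. For continuous $P$, the quantity $Q(\Pi P)$ is also such a sum. Testing the stability of $U_n$ on the projected pullback of $P$ shows that it is nonnegative in the limit. By density, $U_\infty$ is a stable equilibrium on $(X,\rho)\times(X,\tilde\rho)$. By theorem \ref{thm:main}, it has at most $k$ distinct rows and $k$ distinct columns for some $k$, up to null sets.

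Assign each $t\in X$ to the one of these rows that is nearest to $U_\infty(t,\cdot)$ in $L^2(\tilde\rho)$, breaking ties by a fixed order. By continuity, the resulting classes have $\rho$-null boundaries. Do the same for the columns. This defines a block kernel $\hat U$ that equals $U_\infty$, and is continuous, at $\rho\otimes\tilde\rho$-almost every point. Weak convergence gives $\iint(U_\infty-\hat U)^2d\rho_n\,d\tilde\rho_n\to0$. Hence $d_k(U_n)\to0$. \qed

\subsection{Proof of theorem \ref{thm:criterion}}
\label{app:criterion}

For a square integrable vector field $\xi$ on $Z$, put $\tP(\cdot,z)=\partial_{\xi(z)}u^z$. This kernel solves \eqref{eq:col} with $\sigma=0$. If $\xi$ is smooth, integration by parts gives
$$q=-\int u^z\operatorname{div}\xi\,dz,\qquad\tilde\Delta=-\int u^z\otimes u^z\operatorname{div}\xi\,dz,$$
the divergence being taken with respect to $dz$. Since $Z$ is closed and connected, the functions $\operatorname{div}\xi$ are exactly the smooth functions with zero mean. By density, \eqref{eq:criterion} is equivalent to $\|\tilde\Delta\|\le K\|q\|$ for all $\xi$. Lemma \ref{lem:three}, whose proof does not involve $a$, therefore shows that assertion 1 implies assertion 3.

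Assume assertion 3, and let $P=\Pi P$. Write $P=\tP+R$, with $\tP$ as above and $R(\cdot,z)$ orthogonal to the tangent space at $u^z$. Since $\|q\|\le\|\Mz P\|+\|R\|$,
$$\|PU^T+UP^T\|\le\|\tilde\Delta\|+2\|R\|\le K\|\Mz P\|+(K+2)\|R\| .$$
With \eqref{eq:hessian} and \eqref{eq:H} this gives
\begin{align*}
Q(P)&=\int\langle P(\cdot,z),A_zP(\cdot,z)\rangle\,dz-\frac\beta2\|PU^T+UP^T\|^2+\bar\gamma_1\|\Mz P\|^2\\
&\ge\big(c_*-\beta(K+2)^2\big)\|R\|^2+\big(\bar\gamma_1-\beta K^2\big)\|\Mz P\|^2 .
\end{align*}
If $\gamma_1=\infty$, then $\Mz P=0$. In either case $Q(P)\ge0$ in the stated range of $\beta$. This proves assertion 2, which implies assertion 1. \qed

\subsection{Proofs of propositions \ref{prop:learned} and \ref{prop:wired}}
\label{app:rings}

\paragraph{The learned ring.}
Let $\mathcal C$ be the set of even functions $u:Z\to[0,1]$ with mean $a$ that are nonincreasing on $[0,\pi]$. It is compact in $L^2$ by Helly's theorem, so the energy of $u(y-z)$ has a minimizer $u=u_\eta$ in $\mathcal C$. The function $G=\beta\,u*u*u+\eta\cos$ is continuous, even and nonincreasing on $[0,\pi]$, as one sees by decomposing each factor into indicators of centered arcs. Choose $c$ so that $\hat u=s(G-c)$ has mean $a$. Then $\hat u\in\mathcal C$.

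The term $-\frac\beta4\|UU^T\|^2$ is concave. Replacing it by its tangent at $u$ gives a strictly convex majorant of the energy, exact at $u$, whose unique minimizer with mean $a$ is $\hat u$. Minimality of $u$ forces $\hat u=u$. Every minimizer is thus a continuous equilibrium, with $\theta=c$ and $h=0$.

For the indicator of an arc of measure $a$, the quantity $\|UU^T\|^2$ exceeds its value $a^4$ at the constant. Since $\Psi$ is bounded, no minimizer at $\eta=0$ is constant when $\beta$ is large. None is then a block kernel, so by theorem \ref{thm:main} none is stable. If $u_\eta$ were stable along a sequence $\eta\to0$, a subsequence would converge to a minimizer at $\eta=0$. The potentials are uniformly bounded, so $Q$ would pass to the limit by dominated convergence, and this minimizer would be stable. Hence $u_\eta$ is unstable for small $\eta$.

Finally let $m=\int s'(G-c)$. By the Cauchy--Schwarz inequality, $\|U^TP\|^2$ and $\|PU^T\|^2$ are at most $m\langle P,P/S'\rangle$. Also $|\langle P,UP^TU\rangle|\le\|U^TP\|^2$. So $Q(P)\ge(1-3\beta m)\langle P,P/S'\rangle$. As $\eta\to\infty$ we have $m\le e^\beta\sup_c\int e^{-|\eta\cos x-c|}dx\to0$, and the equilibrium is stable. \qed

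\paragraph{The pre-wired ring.}
Integration by parts in $\varphi$ gives $\int r\cos\varphi\;s(r\cos\varphi-\vartheta)\,dy=1/g$. Hence $W_0u^z=r\cos(\varphi-z)$, and the patterns are stationary. By rotation invariance it suffices to check normal attraction at $z=0$. There,
$$\sqrt{S'}A_0\sqrt{S'}=1-g\,(e_1\otimes e_1+e_2\otimes e_2),$$
where $e_1=\sqrt{S'}\,r\cos\varphi$ and $e_2=\sqrt{S'}\,r\sin\varphi$. These vectors are orthogonal, $g\|e_2\|^2=1$, and $\sqrt{S'}e_2$ is the tangent vector. We therefore need $\|e_1\|<\|e_2\|$, which follows if $\int\cos2\varphi\;s'(r\cos\varphi-\vartheta)\,d\varphi<0$ on the support of the law. At $\vartheta=0$ this holds because $s'(r\cos\varphi)$ is a strictly decreasing function of $\cos2\varphi$. It persists nearby.

We have $c_m=\int|\hat u_m|^2dy$, where $\hat u_m=\hat u_{-m}$ are the Fourier coefficients of $s(r\cos x-\vartheta)$. Parametrize the pairs $(r,\vartheta)$ by $(\alpha,\omega)\in(0,\pi)\times(0,\infty)$ through $r\cos(\alpha+i\omega)=\vartheta-i\pi$, that is,
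$$r=\frac{\pi}{\sin\alpha\,\sinh\omega},\qquad\vartheta=\pi\cot\alpha\,\coth\omega .$$
The point $(\pi/\sinh1,0)$ corresponds to $(\alpha,\omega)=(\pi/2,1)$. The poles of $s(r\cos x-\vartheta)$ nearest to the real axis are the simple poles $\pm\alpha\pm i\omega$. Shifting the contour gives, as $m\to\infty$ and uniformly on compact sets of parameters,
\begin{equation}
\hat u_m=e^{-m\omega}\Big(\frac2r\operatorname{Im}\frac{e^{im\alpha}}{\sin(\alpha+i\omega)}+o(1)\Big).
\label{eq:residue}
\end{equation}

For a point mass, the sequence $c_me^{2m\omega}$, $m\ge0$, is bounded and does not tend to zero. So $\Phi(x)=\sum_mc_me^{mx}$ is finite for $0\le x<2\omega$ and tends to infinity as $x\uparrow2\omega$. Condition \eqref{eq:subconvolutive} would give $\Phi^2\le K^2\Phi+(c*c)_0$, which is impossible.

Now give $(\alpha,\omega)$ a density proportional to $\omega-1$ on $[\frac\pi2-\delta,\frac\pi2+\delta]\times[1,1+\delta]$, with $\delta$ small. By the Riemann--Lebesgue lemma, the average over $\alpha$ of the squared bracket in \eqref{eq:residue} lies between two positive constants for large $m$, uniformly in $\omega$. Thus
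$$c_m\asymp\int_1^{1+\delta}(\omega-1)e^{-2m\omega}d\omega\asymp m^{-2}e^{-2m}.$$
Every $c_m$ with $m\ge1$ is positive. Indeed, $\hat u_m$ is analytic in $(\alpha,\omega)$, and it is not identically zero because $\hat u_m=(r/2)^ms^{(m)}(-\vartheta)/m!+o(r^m)$ as $r\to0$. Hence $c_m\asymp e^{-2|m|}/(1+m^2)$ for all $m\ne0$. Condition \eqref{eq:subconvolutive} follows from $|j|+|m-j|\ge|m|$ and $\sum_j(1+j^2)^{-1}(1+(m-j)^2)^{-1}=O\big((1+m^2)^{-1}\big)$. \qed

\subsection{Proof of theorem \ref{thm:columns}}
\label{app:columns}

The constant kernel $a$ is admissible and $\Psi'$ is infinite at $0$ and $1$, so a minimizer satisfies $0<U<1$. The first and second order conditions then say that it is a stable equilibrium, with $\theta$ and $h$ as Lagrange multipliers. By enlarging $K$ we may assume that $\beta$ is large.

Put $w=UU^T/a$. The constraints give $0\le w\le1$ and $\int w(y,y')\,dy'=a$. Hence $\|UU^T\|^2=a^3-a^2\varepsilon$, where $\varepsilon=\iint w(1-w)$. For a tiling this quantity vanishes. Comparison with an optimal tiling $U_*$ gives
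\begin{equation}
\frac{\beta a^2}4\varepsilon+\langle I,U_*-U\rangle\le-\iint\Psi(U)\le\log2 ,
\label{eq:compare}
\end{equation}
so $\varepsilon=O(1/\beta)$.

Call $y$ good if $\int w(y,y')(1-w(y,y'))\,dy'\le4n\varepsilon$. The other neurons have measure at most $a/4$. For good $y$ put $Y(y)=\{w(y,\cdot)>1/2\}$ and $Z(y)=\{u_y>1/2\}$. Then $\|w(y,\cdot)-1_{Y(y)}\|_{L^1}=O(\varepsilon)$, so $Y(y)$ has measure $a+O(\varepsilon)$. The inequality $|x-x'|\le x+x'-2xx'$ on $[0,1]^2$ gives
$$\|u_y-u_{y'}\|_{L^1}\le2a\big(1-w(y,y')\big),\qquad\int u_y(1-u_y)\le3a\big(1-w(y,y')\big).$$
Integrating over $y'\in Y(y)$, we get
\begin{equation}
\int_{Y(y)}\|u_y-u_{y'}\|_{L^1}dy'=O(\varepsilon),\qquad\|u_y-1_{Z(y)}\|_{L^1}=O(\varepsilon).
\label{eq:good}
\end{equation}

Choose good neurons $y_1,\dots,y_n$ one after the other. When fewer than $n$ have been chosen, the good neurons outside the sets $Y(y_i)$ have measure at least $a/2$, and the integral of $\sum_iw(y_i,\cdot)$ over them is $O(\varepsilon)$. We can thus arrange that $w(y_i,y_j)=O(\varepsilon)$ for $i\ne j$. The sets $Z(y_j)$ then have measure $a+O(\varepsilon)$ and pairwise overlaps $O(\varepsilon)$. In particular $\|u_{y_i}-u_{y_j}\|_{L^1}\ge a$, so by \eqref{eq:good} and the triangle inequality the sets $Y(y_j)$ also have overlaps $O(\varepsilon)$. Changes of measure $O(\varepsilon)$ turn both families into partitions with equal parts. By \eqref{eq:good}, and because $U$ has total mass $a$, the resulting tiling satisfies $\|U-U_0\|_{L^1}=O(\varepsilon)=O(1/\beta)$.

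Finally $\Psi(U)=\Psi(|U-U_0|)$, so Jensen's inequality gives $-\iint\Psi(U)=O(\beta^{-1}\log\beta)$. The second estimate now follows from \eqref{eq:compare}. \qed

\begin{thebibliography}{}

\bibitem[Alvarado et~al., 2026]{alvarado}
Alvarado, J., Ramon, J., and Wang, Y. (2026).
Constrained multi-relational graphons with maximum entropy.
arXiv:2607.22383.

\bibitem[Amari, 1977]{amari}
Amari, S. (1977).
Dynamics of pattern formation in lateral-inhibition type neural fields.
{\em Biological Cybernetics}, 27:77--87.

\bibitem[Ax, 1971]{ax}
Ax, J. (1971).
On Schanuel's conjectures.
{\em Annals of Mathematics}, 93:252--268.

\bibitem[Ben-Yishai et~al., 1995]{benyishai}
Ben-Yishai, R., Lev Bar-Or, R., and Sompolinsky, H. (1995).
Theory of orientation tuning in visual cortex.
{\em Proc. Natl. Acad. Sci. USA}, 92:3844--3848.

\bibitem[Centonze, 2026]{centonze}
Centonze, M.~S. (2026).
Hebbian field networks: a theoretical framework for geometric attractors.
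arXiv:2612.12022.

\bibitem[Centorrino et~al., 2024]{centorrino}
Centorrino, V., Bullo, F., and Russo, G. (2024).
Modeling and contractivity of neural-synaptic networks with Hebbian learning.
{\em Automatica}, 164:111636.

\bibitem[Chatterjee and Diaconis, 2013]{cd}
Chatterjee, S. and Diaconis, P. (2013).
Estimating and understanding exponential random graph models.
{\em Annals of Statistics}, 41:2428--2461.

\bibitem[Das and Giannakis, 2023]{das}
Das, S. and Giannakis, D. (2023).
On harmonic Hilbert spaces on compact abelian groups.
{\em J. Fourier Anal. Appl.}, 29:12.

\bibitem[Dong and Hopfield, 1992]{dong}
Dong, D. and Hopfield, J. (1992).
Dynamic properties of neural networks with adapting synapses.
{\em Network}, 3:267--283.

\bibitem[Driscoll, 1973]{driscoll}
Driscoll, M.~F. (1973).
The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process.
{\em Z. Wahrscheinlichkeitstheorie verw. Geb.}, 26:309--316.

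\bibitem[Emina and Kropff, 2026]{emina}
Emina, F. and Kropff, E. (2026).
Prospective coding and path integration emerge as equilibrium solutions of self-organizing neural networks with firing-rate adaptation.
arXiv:2606.14649.

\bibitem[Fauth and van Rossum, 2019]{fauth}
Fauth, M.~J. and van Rossum, M.~C.~W. (2019).
Self-organized reactivation maintains and reinforces memories despite synaptic turnover.
{\em eLife}, 8:e43717.

\bibitem[Galtier et~al., 2011]{gfb}
Galtier, M.~N., Faugeras, O.~D., and Bressloff, P.~C. (2011).
Hebbian learning of recurrent connections: a geometrical perspective.
arXiv:1102.0166.

\bibitem[Hebb, 1949]{hebb}
Hebb, D. (1949).
{\em The Organization of Behavior}.
Wiley, New York.

\bibitem[Kenyon et~al., 2017]{krrs}
Kenyon, R., Radin, C., Ren, K., and Sadun, L. (2017).
Multipodal structure and phase transitions in large constrained graphs.
{\em J. Stat. Phys.}, 168:233--258.

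\bibitem[Lim et~al., 2026]{lim}
Lim, S., Im, S., Kim, T., Nam, K., and Yang, H. (2026).
Bipodal optimizers in the upper-tail variational problem for regular subgraph densities.
arXiv:2609.15222.

\bibitem[Ocker and Doiron, 2016]{ocker}
Ocker, G.~K. and Doiron, B. (2016).
Training and spontaneous reinforcement of neuronal assemblies by spike timing.
arXiv:1608.00064.

\bibitem[Renart et~al., 2003]{renart}
Renart, A., Song, P., and Wang, X.-J. (2003).
Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks.
{\em Neuron}, 38:473--485.

\bibitem[Sou\v{c}ek and Sou\v{c}ek, 1972]{soucek}
Sou\v{c}ek, J. and Sou\v{c}ek, V. (1972).
Morse--Sard theorem for real-analytic functions.
{\em Comment. Math. Univ. Carolinae}, 13:45--51.

\bibitem[Stringer et~al., 2002]{stringer}
Stringer, S.~M., Trappenberg, T.~P., Rolls, E.~T., and de Araujo, I.~E.~T. (2002).
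Self-organizing continuous attractor networks and path integration: one-dimensional models of head direction cells.
{\em Network}, 13:217--242.

\bibitem[Szegedy, 2011]{szegedy}
Szegedy, B. (2011).
Limits of kernel operators and the spectral regularity lemma.
{\em European J. Combin.}, 32:1156--1167.

\bibitem[Takeuchi and Amari, 1979]{takeuchi}
Takeuchi, A. and Amari, S. (1979).
Formation of topographic maps and columnar microstructures in nerve fields.
{\em Biological Cybernetics}, 35:63--72.

\bibitem[van den Dries and Miller, 1996]{vdd}
van den Dries, L. and Miller, C. (1996).
Geometric categories and o-minimal structures.
{\em Duke Math. J.}, 84:497--540.

\bibitem[Zhang, 1996]{zhang}
Zhang, K. (1996).
Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory.
{\em J. Neurosci.}, 16:2112--2126.

\end{thebibliography}
\end{document}
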